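\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{fact}{Fact}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{A Short Proof of Convexity and Congestion Pricing\\
for Adaptive LLM Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classification services built on large language models (LLMs) must balance
errors, query fees, and delays at shared servers. Guo, Jasin, and Lin showed
that optimal output-adaptive routing in such a service is a convex problem,
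that its optimal loads are unique, and that congestion prices characterize its
solutions. Their proof relies on the BCMP theorem for queueing networks. We
give a short proof of the full result that cites no queueing theorem. We close
each route into a cycle, so that arrivals, transfers, and departures become
one kind of move. Pairing the head of each queue with its tail then gives both
the exact holding cost and the stability condition. One algebraic identity
gives convexity, unique loads, and the price characterization. We also give
one-paragraph proofs of the same authors' theorems on query screening and
cascade depth, and we sharpen their screening bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A firm that hosts several large language models (LLMs) can ask for a second
opinion whenever the first is unconvincing. In content screening, for example,
it may pass a flagged message to another model before blocking it. The extra
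query can prevent an error. It also costs a fee and delays the other jobs that
need the same server.

\citet{GJL} model this trade-off as congestion-aware adaptive routing (CAAR).
Their main result, stated as their Theorems~1 and~2, is that optimizing the
steady-state cost over all CAAR policies amounts to an explicit convex program.
The program has an optimal solution and unique optimal loads, and its solutions
are characterized by congestion prices. The difficult step is to compute the
mean queue lengths, because a job's route depends on the outputs it receives
and the traffic entering a server need not be Poisson. They obtain these means
from the product-form theorem of \citet{BCMP}, known as the BCMP theorem.

We ask \emph{how little is needed to prove this result when the queueing step
is included in the proof}. The simplest earlier complete argument that we know
combines the optimization proofs of \citet{GJL} with the time-reversal proof of
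product form in \citet{Kelly79}. Table~\ref{tab:compare} compares that argument
with ours, and its last two rows cover the other results treated here.

\begin{table}[ht]
\centering
\caption{Comparison of the Proofs.}
\label{tab:compare}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.22\linewidth}
*{2}{>{\raggedright\arraybackslash}X}@{}}
\toprule
\textbf{Step} & \textbf{Earlier argument} & \textbf{This paper}\\
\midrule
Stationary queue lengths
& A reversed network, three kinds of transition, and Kelly's lemma
& One kind of move and one weight identity\\
Instability at or above capacity
& A separate throughput argument
& The same weights have infinite sum\\
Convexity, unique loads, and prices
& Second derivatives, a midpoint argument, and directional derivatives with a
boundary case
& One algebraic identity\\
\midrule
Query screening
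& Concavity, a Lipschitz bound, and a formula for posterior movement
& One inequality, with a sharper conclusion\\
Cost of limited depth
& Induction over depths and sets of models
& One change of measure\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Contributions.}
Our first and main contribution is a short proof of the main result under its
original hypotheses (Theorem~\ref{thm:main}). We give each route its own source
node, which releases jobs at the route's arrival rate and takes them back when
they finish. Every transition then carries a job from the head of one queue to
the tail of another. Each occupied queue accounts for one transition out of the
current state and one transition into it, and these two carry equal flow under
the product weights. This verifies the balance equations with no reversed
process, traffic equations, or case analysis. Besides compactness and the
splitting and merging of Poisson processes, the proof uses only the textbook
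uniqueness theorem for invariant measures of Markov chains.

Our second contribution covers the other two theorems in the main text of
\citet{GJL}. We prove a stronger form of their screening bound, which is best
possible in terms of its parameters (Theorem~\ref{thm:screen}). We also prove
their depth bound without induction (Theorem~\ref{thm:depth}). The main proof
needs neither result.

\paragraph{Organization of the paper.}
Section~\ref{sec:literature} credits the earlier ideas, and
Section~\ref{sec:model} sets out the model. Section~\ref{sec:system} presents
the main theorem, Section~\ref{sec:other} treats screening and depth, and
Section~\ref{sec:conclusion} concludes. The appendix holds the proofs, with the
whole proof of the main theorem in Appendix~\ref{app:system}.

\section{Literature Review}
\label{sec:literature}

Three lines of work bear on this paper. The first supplies the problem, and the
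other two supply the ideas behind the proofs.

\subsection{LLM routing under congestion}

FrugalGPT queries a cascade of models to reduce spending \citep{Frugal}, and
RouterWise assigns requests to single models while accounting for latency
\citep{RouterWise}. \citet{GJL} combine output-dependent model choice with
endogenous delay. The model, the tree-mixture formulation, and the idea of
sampling a job's outputs at arrival are taken from their paper. So are the
statements we prove, apart from the sharper screening bound.

\subsection{Product-form networks and marginal-cost prices}

The stationary law in Proposition~\ref{prop:queue} is due to \citet{BCMP} and
\citet{Kelly75}. It has two standard proofs. One constructs the time-reversed
network and compares its rates with the original ones
\citep[Section~3.1]{Kelly79}; see \citet{Ferreira} for an outline. The other
uses the traffic equations to check balance at each station and, separately,
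with the outside world \citep[Chapter~18]{HB}. Our argument streamlines these
proofs for first-come-first-served queues with fixed routes. Balancing flows
station by station goes back to \citet{Whittle}, and viewing the outside as a
node is a familiar device. Undoing a move at the tail of a queue is a step of
Kelly's reversed process. The saving comes from using one source per route,
which reduces every station's balance equation to one term on each side. We
claim no new product form.

Marginal-cost optimality conditions are classical in transportation and data
networks \citep{Beckmann,BG}. Similar convex programs appear in recent work on
server allocation \citep{Sarkar,Balseiro}. Our treatment is the usual
first-order argument with its remainder written exactly.

\subsection{Information bounds for sequential tests}

The screening proof keeps only the mass common to two output distributions.
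This is Doeblin's minorization, whose link to erasure channels is reviewed by
\citet{Makur}. The depth proof uses the coefficient of \citet{Bhatt} and the
tilted distribution of \citet{Chernoff}. \citet{Hayashi} uses such tilted
distributions to study adaptive tests.

\section{Model, Routing Policies, and Cost}
\label{sec:model}

We follow the notation of \citet{GJL}.

\subsection{Jobs, servers, and signals}

Jobs of types $j\in[J]$ arrive in independent Poisson streams with rates
$\lambda_j>0$. A type-$j$ job has a hidden label $Y_j\in\{A,B\}$ with
$\Pp(Y_j=A)=\rho_j\in(0,1)$, and misclassifying it costs $b_j>0$. Model
$m\in[M]$ is a first-come-first-served (FCFS) single server with independent
exponential service times of rate $\mu_m>0$. A query to it costs $c_m>0$ and,
on completion, reveals the job's output $X_{jm}\in\{A,B\}$. Each job costs
$h>0$ per unit of time in the system. Write
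$\ell_{jm}^y(x):=\Pp(X_{jm}=x\mid Y_j=y)$ and $q_{jm}^y:=\ell_{jm}^y(y)$.

\begin{assumption}[Independence]
\label{ass:indep}
All $q_{jm}^y$ lie in $(0,1)$, and a job's outputs are independent given its
label. The vectors of labels and outputs are independent across jobs. These
vectors, the arrival streams, the service times, and the policy's random
numbers are mutually independent.
\end{assumption}

\subsection{Policies and their cost}

\begin{definition}[CAAR policy]
Fix a depth $L\in\{0,\ldots,M\}$. A CAAR policy sends each job to at most $L$
distinct models, one after another, and then announces a label. Decisions take
no time. They depend only on the job's type, its history of queried models and
outputs, and its own random numbers, which are independent across jobs. Jobs of
one type all use the same rule.
\end{definition}

Under a policy $\pi$, let $e_j(\pi)$ be the probability that a type-$j$ job is
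misclassified and $v_{jm}(\pi)$ the probability that it visits model $m$. With
$\mathcal N_m$ the stationary number of jobs at model $m$, the cost rate is
\[
C_L(\pi):=\sum_j\lambda_j\Bigl[b_je_j(\pi)+\sum_mc_mv_{jm}(\pi)\Bigr]
+h\sum_m\E_\pi[\mathcal N_m].
\]
It is $+\infty$ if the network has no stationary distribution. Let $C_L^*$ be
the infimum of $C_L(\pi)$ over all CAAR policies.

\section{Queueing Balance and Congestion-Aware Optimization}
\label{sec:system}

We first describe policies by finitely many variables. We then compute their
cost and characterize the optimum.

\subsection{From policies to tree mixtures}

A \emph{tree} is a deterministic rule that assigns a permitted action to every
history of at most $L$ queries. The set $\cT_L$ of trees is finite. A
\emph{mixture} $\bm z=(z_{jT})$ gives a probability distribution on $\cT_L$ for
each type, so the set $Z$ of mixtures is a product of simplices.

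\begin{lemma}[Tree mixtures]
\label{lem:mix}
Every CAAR policy acts as follows for some $\bm z\in Z$: each type-$j$ job
independently draws tree $T$ with probability $z_{jT}$ and follows it. Every
$\bm z\in Z$ defines a CAAR policy in this way.
\end{lemma}

This is the easy direction of the equivalence of \citet{Kuhn} between
behavioral and mixed strategies. Let $e_{jT}$ and $v_{jTm}$ be the error and
visit probabilities of a type-$j$ job that follows $T$. The direct cost of the
tree and the load on model $m$ are
\[
\omega_{jT}:=b_je_{jT}+\sum_mc_mv_{jTm},
\qquad
\Lambda_m(\bm z):=\sum_{j,T}\lambda_jz_{jT}v_{jTm}.
\]
Call $\bm z$ \emph{stable} if $\Lambda_m(\bm z)<\mu_m$ for every $m$.

\subsection{Exact holding costs by pairing heads with tails}

The next proposition shows that the loads determine both whether a steady state
exists and what it costs.

\begin{proposition}[Stationary queue lengths]
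\label{prop:queue}
The network induced by $\bm z$ has a stationary distribution if and only if
$\bm z$ is stable. In that case the distribution is unique and, with
$\Lambda_m=\Lambda_m(\bm z)$,
\[
\Pp(\mathcal N_1=n_1,\ldots,\mathcal N_M=n_M)
=\prod_m\Bigl(1-\frac{\Lambda_m}{\mu_m}\Bigr)
\Bigl(\frac{\Lambda_m}{\mu_m}\Bigr)^{n_m},
\qquad
\E[\mathcal N_m]=\frac{\Lambda_m}{\mu_m-\Lambda_m}.
\]
\end{proposition}

Put $\Psi_m(u):=hu/(\mu_m-u)$ for $0\le u<\mu_m$, and $\Psi_m(u):=+\infty$ for
$u\ge\mu_m$. By the proposition, a policy with mixture $\bm z$ has cost
\begin{equation}
C(\bm z):=\sum_{j,T}\lambda_jz_{jT}\omega_{jT}+\sum_m\Psi_m(\Lambda_m(\bm z)).
\label{eq:master}
\end{equation}

\subsection{Convexity, unique loads, and congestion prices}

At a stable mixture $\bm z$, the \emph{congestion price} of model $m$ and the
\emph{adjusted cost} of tree $T$ for type $j$ are
\[
\theta_m:=\frac{h\mu_m}{(\mu_m-\Lambda_m(\bm z))^2},
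\qquad
A_{jT}(\bm\theta):=\omega_{jT}+\sum_m\theta_mv_{jTm}.
\]
The following statement comprises Theorems~1 and~2 of \citet{GJL}.

\begin{theorem}[Main theorem]
\label{thm:main}
For every depth $L$, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The function $C$ is convex on $Z$ and attains a finite minimum, equal to
$C_L^*$.
\item A stable mixture $\bm z$ is optimal if and only if, at its own prices
$\bm\theta$ and for all $j$ and $T$,
\begin{equation}
z_{jT}>0\quad\Longrightarrow\quad
A_{jT}(\bm\theta)=\min_{T'\in\cT_L}A_{jT'}(\bm\theta).
\label{eq:prices}
\end{equation}
\item All optimal mixtures have the same load vector.
\end{enumerate}
\end{theorem}

There may be several optimal mixtures. For instance, if all priors equal $1/2$
and every fee exceeds every penalty, then announcing either label at once is
optimal.

\begin{remark}[Scope]
The proof does not use conditional independence of a job's outputs. It also
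covers repeated queries that rejoin the queue, provided that the state records
each job's position on its route and $v_{jTm}$ counts expected visits.
\citet{GJL} remark that \eqref{eq:master} also holds under processor sharing
with general service times. That variant rests on classical insensitivity
results \citep{BCMP,Barbour}, which we do not reprove. Given
\eqref{eq:master}, our proof of Theorem~\ref{thm:main} applies to it unchanged.
\end{remark}

\section{Query Screening and the Cost of Limited Depth}
\label{sec:other}

We now turn to Theorems~3 and~4 of \citet{GJL}. The first limits the price at
which a query can be worthwhile, and the second limits the loss from using
shorter cascades.

\subsection{A sharp screening bound}

Fix a type $j$ and query costs $\bm\chi\in(0,\infty)^M$, such as
$\chi_m=c_m+\theta_m$. At state $(p,S,n)$, a job has label $A$ with probability
$p$ and may query at most $n$ distinct models from the unused set $S$. It pays
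$\chi_m$ for querying $m$ and $b_j$ for an error. Let $W_{j,S,n}(p)$ be its
least expected cost. Querying $m$ is \emph{Bellman optimal} if this cost is
attained by querying $m$ first and continuing optimally. Set
$d_{jm}:=|q_{jm}^A+q_{jm}^B-1|$.

\begin{theorem}[Screening]
\label{thm:screen}
If querying $m\in S$ is Bellman optimal at $(p,S,n)$ with $n\ge1$, then
\[
\chi_m\le d_{jm}W_{j,S,n}(p)\le b_jd_{jm}\min\{p,1-p\}.
\]
\end{theorem}

Since $d_{jm}\le1$ and $\min\{p,1-p\}\le2p(1-p)$, this implies the bound
$\chi_m\le b_j\min\{p,1-p,2p(1-p)d_{jm}\}$ of \citet{GJL}. It does not need
their assumption that $q_{jm}^A+q_{jm}^B>1$.

No smaller bound depends only on $b_j$, $p$, and $d_{jm}$. To see this, take
$S=\{m\}$, $n=1$, and, by symmetry, $p\le1/2$. With $q_{jm}^A=d+\eta$ and
$q_{jm}^B=1-\eta$, announcing the model's output lowers the error probability
by $pd-(1-2p)\eta$. For any $0<\chi_m<b_jdp$, the query is therefore optimal
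when $\eta>0$ is small.

\subsection{Truncating a cascade}

Let $\beta_{jm}:=\sum_x\sqrt{\ell_{jm}^A(x)\ell_{jm}^B(x)}$, and let
$\bar\beta_j(K)$ be the product of the $K$ largest of
$\beta_{j1},\ldots,\beta_{jM}$, with $\bar\beta_j(0)=1$.

\begin{theorem}[Cost of limited depth]
\label{thm:depth}
For $0\le K<L\le M$,
\[
0\le C_K^*-C_L^*\le\sum_j\lambda_jb_j\sqrt{\rho_j(1-\rho_j)}\,\bar\beta_j(K).
\]
\end{theorem}

The right side is the quantity $\mathcal E(K)$ of \citet{GJL}. We use their
truncation, but bound its error by running the tree on artificial outputs.

\section{Conclusion}
\label{sec:conclusion}

The main theorem on congestion-aware adaptive routing rests on two elementary
identities. One describes how the weight of a state changes when a job moves.
The other describes how the holding cost changes when a load changes. The first
requires that routes ignore the queue state and that each model serve all jobs
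at the same rate. Policies that react to current queue lengths therefore need
other methods.

\clearpage
\appendix
\section*{Appendix: Proofs}

\section{Proofs of Results in Section~\ref{sec:system}}
\label{app:system}

We use the following standard property of countable Markov chains
\citep[Section~3.5]{Norris}.

\begin{fact}
Consider an irreducible continuous-time Markov chain with generator $Q$ and
bounded total jump rates. Suppose that $w>0$ satisfies the balance equations
$wQ=0$. Then the chain has a stationary distribution if and only if
$\sum_\sigma w(\sigma)<\infty$. In that case it is positive recurrent, and its
only stationary distribution is $w/\sum_\sigma w(\sigma)$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Fixing a type-$j$ job's random numbers turns its rule into a tree. Let $z_{jT}$
be the probability that this tree is $T$. Conversely, drawing a tree at arrival
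is a permitted use of random numbers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:queue}]
A job's tree and outputs determine its \emph{route}, the sequence of models it
visits. By Assumption~\ref{ass:indep}, the jobs with different routes $r$
arrive in independent Poisson streams, independently of the service times. Call
the rates of these streams $\mu_r$, and discard the empty route and the routes
of rate zero. Then $\Lambda_m=\sum_{r\ni m}\mu_r$. A state $\sigma$ consists of
one finite list for each model $m$, whose entries are routes through $m$. It
records the routes of the jobs at $m$ from head to tail. The state evolves as a
Markov chain with bounded total jump rates.

\emph{One kind of move.}
For each route $r=(m_1,\ldots,m_t)$, add a source node, also named $r$, that
holds an inexhaustible supply of identical route-$r$ jobs. These jobs travel
around the cycle
\[
r\to m_1\to\cdots\to m_t\to r.
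\]
A \emph{node} is a model or a source, and sources are always occupied. The chain
now has a single rule: at rate $\mu_i$, an occupied node $i$ moves its head job
to the tail of the next node on that job's cycle.

\emph{Balance.}
Give a route-$r$ job at node $i$ the weight $\mu_r/\mu_i$, which equals $1$ at
its source. Let $w(\sigma)$ be the product of the weights of the jobs. If a move
from node $i$ to node $k$ turns $\sigma'$ into $\sigma$, then only the moving
job's weight changes, so
\begin{equation}
w(\sigma')\mu_i=w(\sigma)\mu_k.
\label{eq:move}
\end{equation}
A move into $\sigma$ must end at a node $k$ that is occupied in $\sigma$. For
each such $k$ there is exactly one such move: recover $\sigma'$ by returning
the tail job of $k$ to the head of the previous node on its cycle. By
\eqref{eq:move}, the flow into $\sigma$ is therefore
$w(\sigma)\sum_{k\text{ occupied}}\mu_k$. This is also the flow out of $\sigma$,
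so $wQ=0$.

\emph{Normalization.}
From any state, repeatedly advancing head jobs at the models empties all the
models. So does repeatedly returning tail jobs at the models. Thus every state
leads to the empty state and can be reached from it, and the chain is
irreducible. Summing over the route in each queue position, we find that the
states with queue lengths $(n_1,\ldots,n_M)$ have total weight
\[
\prod_m\Bigl(\sum_{r\ni m}\frac{\mu_r}{\mu_m}\Bigr)^{n_m}
=\prod_m\Bigl(\frac{\Lambda_m}{\mu_m}\Bigr)^{n_m}.
\]
These weights have finite sum exactly when $\Lambda_m<\mu_m$ for all $m$. The
Fact now gives both the stability condition and the stated geometric law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bm z$ and $\bm z'$ be stable, with loads $\Lambda_m$ and $\Lambda_m'$, and
let $\bm\theta$ be the prices at $\bm z$. Then
\[
\Psi_m(\Lambda_m')-\Psi_m(\Lambda_m)
=\frac{h\mu_m(\Lambda_m'-\Lambda_m)}{(\mu_m-\Lambda_m)(\mu_m-\Lambda_m')}
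=\theta_m(\Lambda_m'-\Lambda_m)
+\frac{\theta_m(\Lambda_m'-\Lambda_m)^2}{\mu_m-\Lambda_m'}.
\]
Substituting in \eqref{eq:master} gives
\begin{equation}
C(\bm z')=C(\bm z)
+\underbrace{\sum_{j,T}\lambda_jA_{jT}(\bm\theta)(z_{jT}'-z_{jT})}_{D_{\bm z}(\bm z')}
+\underbrace{\sum_m\frac{\theta_m(\Lambda_m'-\Lambda_m)^2}{\mu_m-\Lambda_m'}}_{R_{\bm z}(\bm z')\ \ge\ 0}.
\label{eq:identity}
\end{equation}
The affine function $D_{\bm z}$ is defined on all of $Z$.

(i) The stable mixtures form a convex set. On this set, \eqref{eq:identity}
shows that $C$ is the pointwise maximum of the affine functions
$C(\bm z)+D_{\bm z}(\cdot)$, and off this set $C=+\infty$. Hence $C$ is convex.
It is a continuous map from the compact set $Z$ to $[0,+\infty]$ and is finite
when no queries are made, so it attains a finite minimum. This minimum is
$C_L^*$ by Lemma~\ref{lem:mix} and Proposition~\ref{prop:queue}.

(ii) Since $Z$ is a product of simplices, \eqref{eq:prices} says precisely that
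$D_{\bm z}\ge0$ on $Z$. If this holds, then $\bm z$ is optimal by
\eqref{eq:identity}. If instead $D_{\bm z}(\bm z')<0$ for some $\bm z'\in Z$,
then for small $\varepsilon>0$ the mixture $\bm z+\varepsilon(\bm z'-\bm z)$ is
stable. By \eqref{eq:identity}, its cost is
$C(\bm z)+\varepsilon D_{\bm z}(\bm z')+O(\varepsilon^2)<C(\bm z)$.

(iii) If $\bm z$ and $\bm z'$ are optimal, then both are stable and
$D_{\bm z}(\bm z')+R_{\bm z}(\bm z')=0$. By (ii), $D_{\bm z}(\bm z')\ge0$. Hence
$R_{\bm z}(\bm z')=0$, which means that $\Lambda_m'=\Lambda_m$ for every $m$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:other}}
\label{app:other}

We omit the index $j$ when working with a single type.

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
Write $W:=W_{S,n}(p)$, $p_A:=p$, and $p_B:=1-p$. A randomized rule averages the
costs of trees, so some optimal tree queries $m$ first. Let $T_x$ be its subtree
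after output $x$, and let $u_x^y\ge0$ be the expected cost of $T_x$ given label
$y$. By conditional independence, conditioning also on the output of $m$ does
not change $u_x^y$. The job could follow $T_x$ without querying $m$, so
$\sum_yp_yu_x^y\ge W$. Therefore
\[
W-\chi_m=\sum_{x,y}p_y\ell_m^y(x)u_x^y
\ge W\sum_x\min\{\ell_m^A(x),\ell_m^B(x)\}=(1-d_m)W.
\]
Thus $\chi_m\le d_mW$, and stopping at once shows that $W\le b\min\{p,1-p\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Every depth-$K$ policy is a depth-$L$ policy, which gives the lower bound. For
the upper bound, take an optimal depth-$L$ mixture. Wherever a tree would make a
$(K+1)$st query, announce the more likely label instead. No load increases, so
neither fees nor holding costs increase. Now fix a type and a tree, and let $H$
be the set of histories $\mathfrak h=(m_s,x_s)_{s=1}^K$ that the tree can reach
and at which it is cut. Given label $y$, the tree reaches $\mathfrak h$ with
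probability $P_y(\mathfrak h)=\prod_s\ell_{m_s}^y(x_s)$. If the outputs were
instead drawn independently from the probability distributions
$\widetilde\ell_m:=\sqrt{\ell_m^A\ell_m^B}/\beta_m$, it would reach
$\mathfrak h$ with probability
$\widetilde P(\mathfrak h)=\prod_s\widetilde\ell_{m_s}(x_s)$. Hence
$\sum_{\mathfrak h\in H}\widetilde P(\mathfrak h)\le1$. The cut raises the error
probability by at most the probability of being cut and then misclassified,
which is
\[
\sum_{\mathfrak h\in H}\min\{\rho P_A(\mathfrak h),(1-\rho)P_B(\mathfrak h)\}
\le\sqrt{\rho(1-\rho)}\sum_{\mathfrak h\in H}\widetilde P(\mathfrak h)
\prod_{s=1}^K\beta_{m_s}
\le\sqrt{\rho(1-\rho)}\,\bar\beta(K).
\]
The first inequality uses $\min\{u,v\}\le\sqrt{uv}$, and the second uses that
the models $m_s$ are distinct. Averaging over trees, multiplying by
$\lambda_jb_j$, and summing over types completes the proof.
\end{proof}

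\end{document}
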